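# NONMONOTONE SPECTRAL GRADIENT METHOD FOR SPARSE RECOVERY: CONVERGENCE RATES WITHOUT THE SPECTRAL NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonmonotone Barzilai–Borwein method of Cheng, Chen and Li for minimizing $h(Ax)+\mu\|x\|_1$, where $A\in\mathbb R^{m\times n}$ and $h$ is convex and nonnegative with a 1-Lipschitz gradient. The known $O(1/k)$ bounds for this method grow with $\|A\|^2$, which is at least $n/m$ for columns of unit length. We show that a sparse eigenvalue can replace $\|A\|^2$ when $A$ satisfies an anti-concentration condition. For Gaussian $A$ and fixed algorithm parameters, the factor $n/m$ becomes a power of $\log(n/m)$. This holds with high probability for all $h$, $\mu$ and starting points at once, with no sparsity assumption and no continuation. For any matrix with columns of norm at most one, a small random rescaling of the columns gives a factor $m\,\mathrm{polylog}(n)$. Without rescaling, order $n$ iterations can be necessary even for $m=2$. For Gaussian least squares with a sufficiently sparse signal and $\mu$ dominating the noise, we also obtain a global linear rate whose constants are polylogarithmic in $n/m$.

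## 1. Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n}\ \phi(x):=f(x)+\psi(x),\qquad f(x)=h(Ax),\tag{1.1}$$
where $A\in\mathbb R^{m\times n}$, $\nabla h$ is 1-Lipschitz on $\mathbb R^m$, and $\psi:\mathbb R^n\to\mathbb R$ is convex. Then $L:=\|A\|^2$ is a Lipschitz constant of $\nabla f$. Every $f$ with a Lipschitz gradient has this form, with $A$ a multiple of the identity. Our main interest is $\psi=\mu\|\cdot\|_1$ with $\mu>0$, and in particular the $\ell_2$–$\ell_1$ problem
$$\min_{x\in\mathbb R^n}\ \tfrac12\|Ax-b\|^2+\mu\|x\|_1 .\tag{1.2}$$

Cheng, Chen and Li [10] proposed the nonmonotone Barzilai–Borwein (NBB) method for (1.1). It combines the direction of Tseng and Yun [23], the spectral parameter of [4] and the line search of [12]. It is closely related to the spectral projected gradient method [7] and to SpaRSA [25]. Theorem 4.1 of [10] gives $\phi(x_k)-\phi^*\le a/k$ for convex $f$, and Theorem 4.2 gives an R-linear rate for strongly convex $f$. Hager, Phan and Zhang [13] had proved such rates for SpaRSA. Later work weakened the smoothness assumptions and obtained rates under the Kurdyka–Łojasiewicz property [15, 19, 27]. All the explicit global bounds that we know for these methods grow at least linearly with $L$. If the columns of $A$ have unit length, then $L\ge n/m$. Hence these bounds do not explain why spectral steps do well on highly underdetermined problems.

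Smaller constants are known for other methods or in restricted regimes. Xiao and Zhang [26] replace $L$ by a sparse eigenvalue for a monotone proximal gradient method. They need a sparse signal, a lower restricted eigenvalue, and a sparse and nearly optimal starting point, which continuation supplies. Agarwal, Negahban and Wainwright [2] obtain linear convergence up to statistical precision under restricted strong convexity and a norm constraint. Ablin et al. [1] obtain the Lipschitz constant of the support once the support has been identified. Constants restricted to the trajectory are studied in [9]. Methods built on the $\ell_1$ geometry have nearly dimension-free rates [18], but their iterations differ from the Euclidean shrinkage step of NBB.

We remove $L$ from the rate of NBB itself, starting at the first iteration and allowing dense iterates. Put $\Lambda=\ln(4en/m)$. Let $A$ have independent $N(0,1/m)$ entries, let $h\ge0$ be convex, and let $\psi=\mu\|\cdot\|_1$. Theorem 5.1 shows that, with high probability and for all $h$, $\mu$ and $x_0$,
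$$\phi(x_k)-\phi^*\le \frac{C(M+\Lambda)\Lambda^2}{k}\left[\Big(1+\frac\Lambda m\Big)\frac{\phi(x_0)^2}{\mu^2}+\frac{\phi(x_0)}{\lambda_{\min}}\right].\tag{1.3}$$
Here $M$ is the memory of the line search, $\lambda_{\min}\le1$ is the lower safeguard, the first spectral parameter is at most $\max\{1,L\}$, and $C$ depends only on the line search constants. The upper safeguard does not appear and may be infinite. Thus the dependence on $n/m$ drops from polynomial to polylogarithmic. A similar bound, with an extra factor of order at most $m$, holds for any matrix with columns of norm at most one after a small random rescaling of the columns. For (1.2) with Gaussian $A$, a sparse signal and small noise, Theorem 5.2 gives a linear rate although $f$ is not strongly convex.

The main new tool is Lemma 2.2. If many gradient entries are close to the shrinkage threshold, then for a random matrix many others lie well above it. A direction of large curvature therefore also has a large predicted decrease.

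The improvement concerns the dimension, not the exponent of $k$. Our bounds still depend on $1/\lambda_{\min}$ and $1/\mu$, and the numerical constants are not optimized. We also assume a globally Lipschitz gradient, whereas [10] assumes one on a compact set.

Section 2 studies the search direction and states the algorithm. Section 3 treats global convergence, and Section 4 gives the rates. Section 5 applies them to random matrices and gives lower bounds.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $A_i$ for the $i$-th column of $A$, and $v_J$ for the restriction of $v$ to an index set $J$. We use the convention $1/0=\infty$.

## 2. Motivation and properties

For $x\in\mathbb R^n$ and $\lambda>0$, let $g=\nabla f(x)$ and
$$d=\arg\min_v\Big\{g^Tv+\frac\lambda2\|v\|^2+\psi(x+v)\Big\},\qquad p=\psi(x)-\psi(x+d)-g^Td.\tag{2.1}$$
The predicted decrease $p$ is the quantity $-\Delta$ of [10]. The first lemma is standard; see [23].

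**Lemma 2.1.** *The following hold.*

(i) $p\ge\lambda\|d\|^2$.

(ii) $\phi(x+\alpha d)\le\phi(x)-\alpha p+\frac{\alpha^2}2\|Ad\|^2$ *for* $\alpha\in[0,1]$.

(iii) *If $f$ is convex, $x^*$ minimizes $\phi$ and $G=\phi(x)-\phi(x^*)>0$, then* $\lambda p\ge\frac12\min\{\lambda G,\ G^2/\|x-x^*\|^2\}$.

*Proof.* Part (i) follows from $-g-\lambda d\in\partial\psi(x+d)$. Part (ii) follows from the descent lemma for $h$ and the convexity of $\psi$. For (iii), compare $d$ with $v=t(x^*-x)$ in (2.1), where $t\in[0,1]$. Convexity gives $p\ge tG-\frac\lambda2t^2\|x-x^*\|^2$. Take $t=\min\{1,G/(\lambda\|x-x^*\|^2)\}$. □

The usual analysis now bounds $\|Ad\|^2$ by $L\|d\|^2$. We use instead the sparse eigenvalue
$$L_N=L_N(A)=\max\{\|Av\|^2:\ \|v\|=1,\ |\operatorname{supp}v|\le N\}.$$
Split any $v$ into blocks $v^0,v^1,\dots$ of $N$ entries, in order of decreasing modulus. Each entry of $v^{j+1}$ has modulus at most $\|v^j\|_1/N$. This gives the familiar estimates [8]
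$$\sum_{j\ge1}\|v^j\|\le\frac{\|v\|_1}{\sqrt N},\qquad \|Av\|^2\le2L_N\Big(\|v\|^2+\frac{\|v\|_1^2}N\Big).\tag{2.2}$$

**Definition 2.1.** Let $N\ge1$ be an integer and $\eta\in(0,1)$. The matrix $A$ is *$(N,\eta)$-spread* if, for every $r\in\mathbb R^m$,
$$\#\{i:|A_i^Tr|>1-\eta\}\le N+8\,\#\{i:|A_i^Tr|\ge1+\eta\}.$$

**Lemma 2.2.** *Let $\psi=\mu\|\cdot\|_1$, let $A$ be $(N,\eta)$-spread, and put $\zeta=(\eta\mu)^{-2}$. For all $x$ and $\lambda>0$,*
$$\|d\|_1^2\le2N\|d\|^2+16\zeta p^2,\qquad |\operatorname{supp}(x+d)|\le N+8\zeta\lambda p.\tag{2.3}$$

*Proof.* Write $\bar x=x+d$ and $p^i=\mu|x_i|-\mu|\bar x_i|-g_id_i$, so that $p=\sum_ip^i$. Optimality gives
$$g_i+\lambda d_i+\mu z_i=0,$$
where $|z_i|\le1$, and $|z_i|=1$ if $\bar x_i\ne0$. As in Lemma 2.1(i), $p^i\ge\lambda d_i^2\ge0$. Define
$$I_+=\{i:|g_i|\ge(1+\eta)\mu\},\qquad I_-=\{i:|g_i|\le(1-\eta)\mu\}.$$
Let $I_0$ contain the remaining indices, and let $W=I_+\cup\{i\in I_-:\bar x_i\ne0\}$.

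If $i\in W$, then $\lambda|d_i|=|g_i+\mu z_i|\ge\eta\mu$. Hence $p^i\ge\eta\mu|d_i|$ and $p^i\ge1/(\zeta\lambda)$. If $i\in I_-\setminus W$, then $d_i=-x_i$, so $p^i=\mu|x_i|+g_ix_i\ge\eta\mu|d_i|$. Summation yields
$$|W|\le\zeta\lambda p,\qquad \sum_{i\notin I_0}|d_i|\le\sqrt\zeta\,p.$$
Definition 2.1 with $r=\nabla h(Ax)/\mu$ gives
$$|I_0|\le N+7|I_+|\le N+7\zeta\lambda p.$$
Since $\operatorname{supp}\bar x\subset I_0\cup W$, the second inequality in (2.3) follows. For the first, we use $\lambda\|d\|^2\le p$ to obtain
$$\|d\|_1^2\le2|I_0|\,\|d\|^2+2\zeta p^2\le2N\|d\|^2+14\zeta p\,\lambda\|d\|^2+2\zeta p^2\le2N\|d\|^2+16\zeta p^2.\qquad\square$$

We now recall the method.

**Algorithm 2.1 (NBB).**

*Step 0.* Choose $x_0$, constants $\rho,\delta\in(0,1)$, an integer $M\ge1$, and $0<\lambda_{\min}\le\lambda_0\le\lambda_{\max}\le\infty$ with $\lambda_0$ finite. Set $k=0$.

*Step 1.* Compute $d_k$ and $p_k$ from (2.1) with $(x,\lambda)=(x_k,\lambda_k)$. Stop if $d_k=0$.

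*Step 2.* Put $\phi_k^{\max}=\max\{\phi(x_{k-j}):0\le j\le\min(k,M-1)\}$. Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ such that
$$\phi(x_k+\alpha d_k)\le\phi_k^{\max}-\delta\alpha p_k.\tag{2.4}$$

*Step 3.* Set $x_{k+1}=x_k+\alpha_kd_k$, $s_k=x_{k+1}-x_k$, $y_k=\nabla f(x_{k+1})-\nabla f(x_k)$, and
$$\lambda_{k+1}=\min\{\lambda_{\max},\max\{\lambda_{\min},s_k^Ty_k/\|s_k\|^2\}\}.$$
Increase $k$ by one and return to Step 1.

The quotient in Step 3 minimizes $\|\lambda s_k-y_k\|$, which is the property required in [10]. Formula (2.2) of [10] prints its reciprocal; the remark at the end of Section 3 covers that choice too.

If the method stops, its last point is stationary. We therefore write the proofs for infinite sequences. By (2.4), $\phi_k^{\max}$ is nonincreasing. Since $s_k^Ty_k\le\|As_k\|^2$, we have
$$\lambda_{k+1}\le\max\Big\{\lambda_{\min},\frac{\|Ad_k\|^2}{\|d_k\|^2}\Big\},\qquad \lambda_k\le\bar\lambda:=\max\{\lambda_0,L\}.\tag{2.5}$$

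## 3. Convergence analysis

Convexity of $f$ is not needed in this section.

**Assumption 3.1.** The function $\phi$ is bounded below, and there are $\ell\ge\lambda_{\min}$ and $\tau\ge0$ such that

(a) $\|Ad_k\|^2\le\ell\|d_k\|^2+\tau p_k^2$ for all $k$;

(b) $\|Ad_k\|^2\le\big(\ell+\tau(\lambda_{k-1}p_{k-1}+\lambda_kp_k)\big)\|d_k\|^2$ whenever $\alpha_{k-1}=1$.

For every convex $\psi$, conditions (a) and (b) hold with $\ell=\max\{L,\lambda_{\min}\}$ and $\tau=0$. They also remain true when $\ell$ or $\tau$ is increased. The next lemma gives the choice that avoids $L$.

**Lemma 3.1.** *If $\psi=\mu\|\cdot\|_1$ and $A$ is $(N,\eta)$-spread, then* (a) *and* (b) *hold with*
$$\ell=\max\{6L_N,\lambda_{\min}\},\qquad \tau=\frac{32L_N}{N\eta^2\mu^2}.\tag{3.1}$$

*Proof.* Condition (a) follows from (2.2) and the first inequality in (2.3). If $\alpha_{k-1}=1$, then $d_k=(x_k+d_k)-(x_{k-1}+d_{k-1})$. By the second inequality in (2.3),
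$$\|d_k\|_1^2\le|\operatorname{supp}d_k|\,\|d_k\|^2\le\big(2N+8\zeta(\lambda_{k-1}p_{k-1}+\lambda_kp_k)\big)\|d_k\|^2 .$$
Now (2.2) gives (b). □

From now on we write
$$\beta=1-\delta,\quad c=\frac{\delta\rho\beta}{64},\quad q=2\Big\lceil\log_2\max\Big\{1,\frac{\bar\lambda}{2\ell}\Big\}\Big\rceil,\quad Q=M+q,\quad G_0=\phi(x_0)-\inf\phi .$$
Iteration $k$ is called *short* if $\lambda_k>2\ell/\beta$ and $\tau p_k\le\beta/8$. A short iteration may make little progress. We show that the spectral rule cannot produce many of them in a row.

**Lemma 3.2.** *Let Assumption 3.1 hold.*

(i) *If $k$ is short, then $\alpha_k=1$ and $\phi(x_{k+1})\le\phi(x_k)$.*

(ii) *If $k$ is not short, then* $\delta\alpha_kp_k\ge8c\min\{\lambda_kp_k/\ell,\ 1/\tau\}$.

(iii) *Among any $q+1$ consecutive iterations, at least one is not short.*

(iv) *If $\phi(x_{j+1})\le V$ for every $j\in[k,k+Q)$ that is not short, then $\phi^{\max}_{k+Q}\le V$.*

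*Proof.* Lemma 2.1 and (a) give, for $\alpha\in[0,1]$,
$$\phi(x_k+\alpha d_k)\le\phi(x_k)-\alpha p_k+\frac{\alpha^2}2\Big(\frac\ell{\lambda_k}+\tau p_k\Big)p_k.\tag{3.2}$$
The right side is at most $\phi(x_k)-\delta\alpha p_k$ whenever
$$\alpha\le\hat\alpha:=\min\{1,\ \beta\lambda_k/\ell,\ \beta/(\tau p_k)\}.$$
Hence $\alpha_k\ge\rho\hat\alpha$. For a short iteration $\hat\alpha=1$, which proves (i).

If $k$ is not short, then $p_k\ge\beta\lambda_kp_k/(2\ell)$ or $p_k>\beta/(8\tau)$. In both cases
$$\hat\alpha p_k=\min\Big\{p_k,\frac{\beta\lambda_kp_k}\ell,\frac\beta\tau\Big\}\ge\frac\beta8\min\Big\{\frac{\lambda_kp_k}\ell,\frac1\tau\Big\},$$
which proves (ii).

Suppose that $j,\dots,j+q$ are all short. For $j<k<j+q$, part (i), condition (b) and (2.5) give
$$\lambda_{k+1}\le\ell+(\lambda_{k-1}+\lambda_k)/8.$$
Since $\ell<\lambda_{k+1}/2$, it follows that $\lambda_{k+1}\le\frac12\max\{\lambda_{k-1},\lambda_k\}$. By induction, $\lambda_{j+q}\le2^{-q/2}\bar\lambda\le2\ell$. This contradicts the shortness of $j+q$ and proves (iii).

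For (iv), choose $j_0\in[k,k+q]$ that is not short. Then $\phi(x_{j_0+1})\le V$. Each later iteration before $k+Q$ preserves this bound, by the hypothesis or by (i). In particular, the bound holds at the indices $k+q+1,\dots,k+Q$, which define $\phi^{\max}_{k+Q}$. □

**Theorem 3.1.** *Let Assumption 3.1 hold and let $\epsilon>0$. Then $\lambda_k\|d_k\|\le\epsilon$ for some*
$$k\le Q+\frac{QG_0}{8c}\max\Big\{\frac\ell{\epsilon^2},\tau\Big\}.$$

*Proof.* Suppose that $\lambda_j\|d_j\|>\epsilon$ for all $j<tQ$. Then $\lambda_jp_j>\epsilon^2$ for these $j$. By (2.4) and Lemma 3.2(ii) and (iv), $\phi^{\max}$ decreases by at least $8c\min\{\epsilon^2/\ell,1/\tau\}$ in each of the first $t$ blocks of $Q$ iterations. The total decrease is at most $G_0$, which bounds $t$. □

**Remark.** Suppose that $\lambda_{\max}<\infty$ and that $\lambda_k$ is chosen arbitrarily in $[\lambda_{\min},\lambda_{\max}]$, as [10] permits. If we increase $\ell$ to at least $\lambda_{\max}/2$, no iteration is short. Theorems 3.1, 4.1 and 4.2 then hold with $Q=M$.

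## 4. Convergence rates

In this section $f$ is convex and the solution set $X^*$ is nonempty. We put $\phi^*=\min\phi$, $G(x)=\phi(x)-\phi^*$ and $E_k=\phi_k^{\max}-\phi^*$.

### 4.1. Sublinear convergence for convex functions

As in [10, 13], we estimate the decrease of the reference value over a block of iterations.

**Lemma 4.1.** *Let Assumption 3.1 hold and let $E=E_k>0$. Suppose that $\operatorname{dist}(x,X^*)\le\hat D$ whenever $G(x)\le E$. Then*
$$E_{k+Q}\le E-c\theta,\qquad\text{where}\quad\theta=\min\Big\{\frac{\lambda_{\min}E}\ell,\ \frac{E^2}{\ell\hat D^2},\ \frac1\tau\Big\}.$$

*Proof.* By Lemma 3.2(iv), it suffices to prove $G(x_{j+1})\le E-c\theta$ for each $j\ge k$ that is not short. Put $P=\alpha_jp_j$. By (2.4), $G(x_{j+1})\le E-\delta P$. Note also that $\theta\le E$.

If $G(x_j)\ge E/2$, Lemma 2.1(iii) gives $\lambda_jp_j\ge\frac18\min\{\lambda_{\min}E,E^2/\hat D^2\}$. Then $\delta P\ge c\theta$ by Lemma 3.2(ii). If $P\ge\theta/4$, we again have $\delta P\ge c\theta$.

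In the remaining case, $G(x_j)<E/2$ and $P<\theta/4$. Then (3.2) gives
$$G(x_{j+1})\le\frac E2+\frac{\ell P}{2\lambda_{\min}}+\frac{\tau P^2}2\le\frac E2+\frac E8+\frac E{32}\le E-c\theta.\qquad\square$$

**Theorem 4.1.** *Let Assumption 3.1 hold, let $f$ be convex, and suppose that $D=\sup\{\operatorname{dist}(x,X^*):\phi(x)\le\phi(x_0)\}$ is finite. Then, for all $k\ge1$,*
$$\phi(x_k)-\phi^*\le\frac{Q}{ck}\max\Big\{\ell D^2,\ \frac{\ell G_0}{\lambda_{\min}},\ \tau G_0^2\Big\}.\tag{4.1}$$
*Moreover, for $0<\epsilon\le G_0$, we have $\phi(x_k)-\phi^*\le\epsilon$ whenever*
$$k\ge Q+\frac Qc\Big(\frac{\ell D^2}\epsilon+\frac\ell{\lambda_{\min}}\ln\frac{G_0}\epsilon+\tau G_0\Big).\tag{4.2}$$
*In particular, if $\psi=\mu\|\cdot\|_1$ and $A$ is $(N,\eta)$-spread, these bounds hold with the constants* (3.1), *and $L$ enters only through the logarithm in $Q$.*

*Proof.* Write $u_t=E_{tQ}$. We may assume $u_t>0$, since otherwise all later iterates are optimal. Let $a_0$ be the maximum in (4.1).

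Because $u_t\le G_0$, Lemma 4.1 gives $u_{t+1}\le u_t-cu_t^2/a_0$. Thus $1/u_{t+1}\ge1/u_t+c/a_0$. Since $a_0\ge G_0=u_0$, we obtain $u_t\le a_0/(c(t+1))$. Taking $t=\lfloor k/Q\rfloor$ proves (4.1).

Next, let
$$\chi(u)=\frac{\ell D^2}{u^2}+\frac{\ell}{\lambda_{\min}u}+\tau.$$
This function is nonincreasing, and Lemma 4.1 gives $u_t-u_{t+1}\ge c/\chi(u_t)$. Hence $\int_{u_{t+1}}^{u_t}\chi\ge c$. If $u_t>\epsilon$, summation yields $ct<\int_\epsilon^{G_0}\chi$. This integral is at most the expression in parentheses in (4.2), and the claim follows. □

### 4.2. Linear convergence under a growth condition

We replace strong convexity by the condition
$$\operatorname{dist}(x,X^*)^2\le\frac{G(x)}\sigma+\nu G(x)^2\qquad\text{whenever }\phi(x)\le\phi(x_0),\tag{4.3}$$
where $\sigma>0$ and $\nu\ge0$. If $f$ is strongly convex, then (4.3) holds with $\nu=0$.

**Theorem 4.2.** *Let Assumption 3.1 and* (4.3) *hold, and let $f$ be convex. Put*
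$$\kappa=\frac\ell{\lambda_{\min}}+\frac\ell\sigma,\qquad k_0=Q+\frac Qc(\tau+\ell\nu)G_0 .$$
*Then, for all $k$,*
$$\phi(x_k)-\phi^*\le G_0\exp\Big(-\frac{c\,(k-k_0)}{Q\kappa}\Big).$$

*Proof.* Apply Lemma 4.1 with $\hat D^2=E/\sigma+\nu E^2$. The last part of the previous proof then works with $\chi(u)=\kappa/u+\tau+\ell\nu$. It shows that $G(x_k)\le\epsilon$ for $k\ge k_0+(Q\kappa/c)\ln(G_0/\epsilon)$. This is the assertion for $k\ge k_0$. For $k<k_0$, use $G(x_k)\le G_0$. □

## 5. Applications to compressive sensing

Throughout this section, $\psi=\mu\|\cdot\|_1$, the function $h$ is convex and nonnegative, and $n\ge\max\{m,2\}$. We also assume $\lambda_{\min}\le1$ and $\lambda_0\le\max\{1,L\}$. Put
$$\Lambda=\ln(4en/m),\qquad N=\lceil32m\Lambda\rceil,\qquad R=\phi(x_0)/\mu .$$
Every point of the initial level set satisfies $\|x\|_1\le R$. Hence $X^*$ is nonempty, $D\le2R$ and $G_0\le\mu R$. The letter $C$ denotes constants that depend only on $\delta$ and $\rho$. We call $A$ *Gaussian* if its entries are independent $N(0,1/m)$ variables.

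We use four known facts.

**(F1)** For $j\ge m$ affine functions on $\mathbb R^m$, the set of those that are positive at $r$ takes at most $(ej/m)^m$ values as $r$ varies. This is the Sauer bound for a class of VC dimension at most $m$ [20, 24].

**(F2)** For an $m\times j$ matrix with independent $N(0,1)$ entries and $u>0$, each of the events $\sigma_{\max}>\sqrt m+\sqrt j+u$ and $\sigma_{\min}<|\sqrt m-\sqrt j|-u$ has probability at most $e^{-u^2/2}$ [11].

**(F3)** The function $F(u)=\mathbb P(|Z|>u)$, with $Z$ standard normal, satisfies $F(u)\le e^{-u^2/2}$ and $-(\ln F)'(u)\le1+u$ for $u\ge0$. The second inequality follows from Birnbaum's bound on the Mills ratio [6].

**(F4)** There is an absolute constant $c_1>0$ such that, with probability at least $1-2e^{-c_1m}$, a Gaussian $A$ satisfies
$$\tfrac45\|v\|^2\le\|Av\|^2\le\tfrac65\|v\|^2$$
for all $v$ with at most $\lfloor c_1m/\Lambda\rfloor$ nonzero entries [3].

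### 5.1. Random and randomly rescaled matrices

The next lemma uses the symmetrization argument of Vapnik and Chervonenkis [24].

**Lemma 5.1.** *Suppose that the columns of $A$ are independent and that, for every $r$,*
$$\sum_i\mathbb P(|A_i^Tr|>1-\eta)\le m+2\sum_i\mathbb P(|A_i^Tr|\ge1+\eta).\tag{5.1}$$
*Then $A$ is $(N,\eta)$-spread with probability at least $1-2e^{-m\Lambda}$.*

*Proof.* Let $U(r)$ and $V(r)$ be the counts on the left and right of Definition 2.1. The function $U$ is lower semicontinuous and $V$ is upper semicontinuous, and both are integer valued. It therefore suffices to consider rational $r$.

Let $X$ be either count, and let $X'$ be the same count for an independent copy $A'$. Exchanging $A_i$ and $A_i'$ independently with probability $1/2$ preserves the joint distribution. Fix $A$ and $A'$. By (F1), applied to $4n$ affine functions, the indicators $(z_i,z_i')_{i\le n}$ summed in $X$ and $X'$ form at most $e^{m\Lambda}$ patterns as $r$ varies. For each pattern, the mean of $e^{(X-2X')/3}$ over the exchanges is
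$$\prod_i\tfrac12\big(e^{(z_i-2z_i')/3}+e^{(z_i'-2z_i)/3}\big)\le1,$$
because $e^{1/3}+e^{-2/3}<2$. Hence $\mathbb E\sup_re^{(X(r)-2X'(r))/3}\le e^{m\Lambda}$.

By Jensen's inequality, this bound remains true if either $X(r)$ or $X'(r)$ is replaced by its expectation. Markov's inequality then shows that, with probability at least $1-2e^{-m\Lambda}$, for all rational $r$,
$$U\le2\,\mathbb EU+6m\Lambda,\qquad \mathbb EV\le2V+6m\Lambda .$$
Together with (5.1), these inequalities give $U\le8V+2m+30m\Lambda\le8V+N$. □

Part (ii) of the next theorem is a smoothed bound in the sense of [21]. It uses exponential perturbations as in [14]. For a smoothed analysis of the Lasso path, see [17].

**Theorem 5.1.** (i) *Let $A$ be Gaussian. With probability at least $1-3e^{-m\Lambda}$, the bound* (1.3) *holds for all $h$, $\mu$, $x_0$ and $k\ge1$.*

(ii) *Let $\bar A$ be any matrix with columns of norm at most one, and let $0<\vartheta\le1$. Put*
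$$A_i=\exp\Big(\frac{\vartheta\xi_i}{2\ln n}\Big)\bar A_i,$$
*where the $\xi_i$ are independent standard exponential variables. With probability at least $1-1/n-2e^{-m\Lambda}$, all scale factors lie in $[1,e^\vartheta]$, and for all $h$, $\mu$, $x_0$ and $k\ge1$,*
$$\phi(x_k)-\phi^*\le\frac{C(M+\ln n)}k\left[\Big(\bar\ell+\frac{\ln^2n}{\vartheta^2}\Big)R^2+\frac{\bar\ell\,\phi(x_0)}{\lambda_{\min}}\right].$$
*Here $\phi$ is formed with the rescaled matrix $A$, and $\bar\ell=\max\{1,L_N(\bar A)\}\le N$.*

*Proof.* (i) We verify (5.1) with $\eta=1/(18\Lambda)$. The case $r=0$ is trivial. For $r\ne0$, put $u=\sqrt m/\|r\|$. The two probabilities in (5.1) are $F((1-\eta)u)$ and $F((1+\eta)u)$.

If $(1-\eta)u\ge\sqrt{2\Lambda}$, then $nF((1-\eta)u)\le ne^{-\Lambda}\le m$. Otherwise $u\le2\sqrt\Lambda$, and (F3) gives
$$\ln\frac{F((1-\eta)u)}{F((1+\eta)u)}\le2\eta u(1+u)\le12\eta\Lambda<\ln2 .$$
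Thus Lemma 5.1 applies.

Next, apply (F2) with deviation $2\sqrt{m\Lambda}$ to each of the at most $e^{m\Lambda}$ submatrices with $m$ columns. With probability at least $1-e^{-m\Lambda}$, we get $L_m\le(2+2\sqrt\Lambda)^2\le16\Lambda$. The Cauchy–Schwarz inequality gives $L_j\le\lceil j/m\rceil L_m$. Hence $L_N\le C\Lambda^2$ and $L\le32\Lambda n/m$. By Lemma 3.1, we may take
$$\ell=C\Lambda^2,\qquad\tau=\frac{C\Lambda^3}{m\mu^2},\qquad Q\le C(M+\Lambda).\tag{5.2}$$
Substitution into (4.1) gives (1.3).

(ii) Put $\omega=\vartheta/(2\ln n)\le1$ and $\eta=\omega/3$. For $u>0$ we have $\mathbb P(e^{\omega\xi_i}>u)=\min\{1,u^{-1/\omega}\}$. For each $i$, the first probability in (5.1) is therefore at most the second multiplied by
$$\Big(\frac{1+\eta}{1-\eta}\Big)^{1/\omega}=\exp\Big(\frac2\omega\operatorname{artanh}\frac\omega3\Big)\le\exp\Big(2\operatorname{artanh}\frac13\Big)=2 .$$
Here we used the convexity of $\operatorname{artanh}$ on $[0,1)$. So Lemma 5.1 applies.

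With probability at least $1-1/n$, all $\xi_i$ are at most $2\ln n$. In that case $L_N(A)\le8L_N(\bar A)\le8N$ and $L\le8n$. We may therefore take $\ell=48\bar\ell$, $\tau=C\ln^2n/(\vartheta\mu)^2$ and $Q\le C(M+\ln n)$ in (4.1). □

**Remark.**

(1) The rescaling in (ii) amounts to multiplying the weights of the $\ell_1$ norm by factors in $[e^{-\vartheta},1]$. It changes the optimal value by a factor of at most $e^\vartheta$.

(2) The $\ell_2$–$\ell_1$ experiments in [10] use a Gaussian matrix with orthonormalized rows. After normalization, this matrix is $\tilde A=\sqrt{n/m}\,(AA^T)^{-1/2}A$. Being spread depends only on the row space. If $n\ge4m$, then (F2) gives $L_N(\tilde A)\le16L_N(A)$ with probability at least $1-e^{-n/32}$. Hence (1.3) also holds for $\tilde A$, with this additional failure probability.

### 5.2. The $\ell_2$–$\ell_1$ problem with a sparse signal

**Theorem 5.2.** *There is an absolute constant $c_0>0$ such that, with probability at least $1-5e^{-c_0m}$, a Gaussian $A$ has the following property. Consider* (1.2) *with $b=Ax^\natural+w$, where*
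$$|\operatorname{supp}x^\natural|\le s,\qquad1\le s\le c_0m/\Lambda,\qquad\mu\ge4\|A^Tw\|_\infty,$$
*and let $x_0$ be arbitrary.*

(i) *The solution $x^*$ is unique, and Theorem 4.2 holds with*
$$Q\le C(M+\Lambda),\qquad\kappa\le\frac{C\Lambda^2}{\lambda_{\min}},\qquad k_0\le C(M+\Lambda)\Big(1+\frac{\Lambda^3G_0}{m\mu^2}\Big).$$

(ii) *Suppose in addition that $\delta\le1/4$, $\lambda_{\min}\le4/5$ and $\lambda_{\max}\ge6/5$. Then for all*
$$k\ge C(M+\Lambda)\Lambda^2\Big(\frac{\Lambda+\ln(1+G_0/\mu^2)}{\lambda_{\min}}+\frac{\Lambda G_0}{m\mu^2}\Big),$$
*the iterate $x_k$ has at most $1920s$ nonzero entries, $\alpha_k=1$, and $\|x_{k+1}-x^*\|\le\frac12\|x_k-x^*\|$.*

*Proof.* We work on the events of Theorem 5.1(i) and (F4). Let $t=\lfloor c_1m/\Lambda\rfloor$, and choose $c_0$ so small that $t\ge2^{17}s$. By the splitting in (2.2), with blocks of size $t$,
$$\|Av\|\ge\tfrac12\|v^0\|-\tfrac32\sum_{j\ge1}\|v^j\|.$$
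Hence, for every $v$,
$$\|v\|\le2\|Av\|+4\|v\|_1/\sqrt t.\tag{5.3}$$

(i) We begin with the standard cone and sparsity estimates for the Lasso; compare [22, 26]. Let $x^*$ be a solution, and put $u=x^*-x^\natural$ and $S=\operatorname{supp}x^\natural$. The inequality $\phi(x^*)\le\phi(x^\natural)$ gives
$$\tfrac12\|Au\|^2\le\tfrac54\mu\|u_S\|_1-\tfrac34\mu\|u_{S^c}\|_1 .$$
Thus $\|u\|_1\le\frac83\sqrt s\,\|u\|$. By (5.3), $\|u\|\le4\|Au\|$, and consequently $\|Au\|\le10\mu\sqrt s$.

Let $g^*=A^T(Au-w)=\nabla f(x^*)$ and $J=\{i:|g_i^*|>\mu/2\}$. For $i\in J$ we have $|A_i^TAu|>\mu/4$. Any $J'\subset J$ with $|J'|\le t$ therefore satisfies
$$|J'|\mu^2/16\le\tfrac65\|Au\|^2\le120\mu^2s.$$
It follows that $|J|\le1920s\le t/64$.

For any $x$, put $v=x-x^*$. Then
$$G(x)=\tfrac12\|Av\|^2+\sum_i\big(\mu|x_i|-\mu|x_i^*|+g_i^*v_i\big).$$
Each summand is nonnegative. For $i\notin J$ we have $x_i^*=0$, and the summand is at least $\mu|x_i|/2$. Thus
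$$\|Av\|^2\le2G(x),\qquad\|x_{J^c}\|_1=\|v_{J^c}\|_1\le2G(x)/\mu.\tag{5.4}$$
Since $4\|v_J\|_1/\sqrt t\le\|v\|/2$, inequalities (5.3) and (5.4) give
$$\|v\|\le4\sqrt{2G(x)}+\frac{16G(x)}{\mu\sqrt t}.$$
So $x^*$ is unique, and (4.3) holds with $\sigma=1/64$ and $\nu=512/(\mu^2t)$. Now use (5.2).

(ii) Let $\epsilon_0=\mu^2/(40\max\{1,\bar\lambda\})$, and recall that $\bar\lambda\le32\Lambda n/m$. By (i), there is an index $k_1$, of at most the order stated in (ii), such that $G(x_k)\le\epsilon_0$ for all $k\ge k_1$.

Fix such a $k$ and let $i\notin J$. By (5.4),
$$|(\nabla f(x_k))_i|\le\mu/2+\sqrt{12\epsilon_0/5}\le3\mu/4,\qquad\lambda_k|(x_k)_i|\le\mu/4 .$$
Hence $x_k+d_k$ is supported in $J$.

Put $\gamma=\|(x_k)_{J^c}\|_1\le\mu/20$. As in the proof of Lemma 2.2, $p_k\ge\lambda_k\|(d_k)_J\|^2+\mu\gamma/4$. On the other hand,
$$\|Ad_k\|^2\le\tfrac65\big(\|(d_k)_J\|+\gamma\big)^2\le\tfrac32\|(d_k)_J\|^2+6\gamma^2 .$$
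Thus $\|Ad_k\|^2\le\frac32p_k$ if $\lambda_k\ge1$.

By Lemma 2.1(ii) and $\delta\le1/4$, the unit step is accepted whenever $\|Ad_k\|^2\le\frac32p_k$. If it is rejected, then
$$\frac{s_k^Ty_k}{\|s_k\|^2}=\frac{\|Ad_k\|^2}{\|d_k\|^2}>\frac32\lambda_k,$$
so $\lambda_{k+1}\ge\min\{1,\frac32\lambda_k\}$. A unit step therefore occurs at some $k_2$ with $k_1\le k_2\le k_1+\lceil\log_{3/2}(1/\lambda_{\min})\rceil$. All subsequent iterates are supported in $J$.

For $k\ge k_2+2$, (F4) now gives $\lambda_k\in[4/5,6/5]$ and $\|Ad_k\|^2\le\frac32\lambda_k\|d_k\|^2\le\frac32p_k$. Hence $\alpha_k=1$. Let $A_J$ be the submatrix of columns indexed by $J$. The shrinkage operator is nonexpansive, and $x^*$ is a fixed point of the iteration. Therefore
$$\|x_{k+1}-x^*\|\le\|I-\lambda_k^{-1}A_J^TA_J\|\,\|x_k-x^*\|\le\tfrac12\|x_k-x^*\|.\qquad\square$$

### 5.3. Lower bounds

The rescaling in Theorem 5.1(ii) cannot be omitted. We show this by embedding the two-dimensional zigzag of the Barzilai–Borwein method [16] in (1.2).

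**Proposition 5.1.** *For each $n\ge8$ there is an instance of* (1.2) *with $m=2$, unit columns, $\mu=1$ and $\phi(0)\le4$ that has the following property. Run NBB with $x_0=0$, $\lambda_0=n/2$, $\lambda_{\min}=1$, $\lambda_{\max}=\infty$, $\delta\le1/2$ and any $M$. Then $\phi(x_k)-\phi^*\ge1/4$ for all $k\le n/8$.*

*Proof.* Put $n'=n-1$ and take
$$A_1=\dots=A_{n'}=(1,0)^T,\qquad A_n=(0,1)^T,\qquad b=(1+1/\sqrt{n'},\,2)^T.$$
By symmetry, the iterates have the form $(y/\sqrt{n'},\dots,y/\sqrt{n'},z)$, and $(y,z)$ are orthonormal coordinates. The point $(y,z)=(1/n',1)$ satisfies the optimality conditions. For $y,z\ge0$,
$$\phi-\phi^*=\frac{n'}2\Big(y-\frac1{n'}\Big)^2+\frac12(z-1)^2 .$$
Put $\gamma=1-2/n$. We claim that $\lambda_k=n/2$ and that the $k$-th iterate is
$$(y,z)=\big((1-(-\gamma)^k)/n',\ 1-\gamma^k\big).$$

This holds for $k=0$. If it holds for $k$, a gradient step of length $2/n$ on the quadratic gives the claimed next point. That point is nonnegative, so it equals $x_k+d_k$. The two coordinates of $d_k$ have equal modulus, so $\|Ad_k\|^2=\frac n2\|d_k\|^2=p_k$. The unit step decreases $\phi$ by $p_k/2$ and is accepted, and $\lambda_{k+1}=n/2$.

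This proves the claim. It follows that $\phi(x_k)-\phi^*\ge\frac12\gamma^{2k}\ge\frac12(1-4k/n)$. □

For fixed $\vartheta$ and $M$, Theorem 5.1(ii) gives the bound $O((\ln n)^3/k)$ on a random rescaling of the same instance.

**Remark.** With the constant step $1/L$, neither iterative shrinkage nor FISTA [5] satisfies a bound like (1.3). Let $A$ be Gaussian, with $m$ at least a large constant times $\ln n$. With high probability, $|A_i^TA_1|\le\|A_1\|^2/2$ for all $i\ne1$, and $\gamma:=\|A_1\|^2/L=O(m/n)$.

Take $b=A_1$, $\mu=\|A_1\|^2/2$ and $x_0=0$. The solution is $(1/2,0,\dots,0)$. For $0\le z\le1/2$, a shrinkage step maps $(z,0,\dots,0)$ to $(z+\gamma(1/2-z),0,\dots,0)$. Iterative shrinkage therefore has $z\le\gamma k/2$ after $k$ steps. The extrapolation coefficients of FISTA lie in $[0,1]$, so by induction it has $z\le\gamma k(k+1)/4$ as long as this bound is at most $1/4$. To reduce the initial gap by a factor of four, the two methods need $\Omega(n/m)$ and $\Omega(\sqrt{n/m})$ iterations, respectively.

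## 6. Conclusions

For $\ell_1$ regularization and a spread matrix, the rates of the NBB method are governed by a sparse eigenvalue from the first iteration on. The spectral norm enters only logarithmically. With high probability, Gaussian matrices are spread, and so is any matrix after a small random rescaling of its columns. In the Gaussian case, the $O(1/k)$ bound depends polylogarithmically on $n/m$ for every nonnegative smooth convex loss. The same is true of the linear rate for least squares with a sparse signal and small noise. We have not determined the best powers of the logarithms or the sharp dependence on $\mu$ and $\lambda_{\min}$.
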